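\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\dx}{\Delta x}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{EXP-Completeness of Large Implicit Semi-Lagrangian Steps for
Hamilton-Jacobi-Bellman Equations with Incommensurate Diffusions}
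\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the non-linear system in one implicit step of a wide stencil
semi-Lagrangian scheme can be solved in polylogarithmically many rounds of
linear solves and nodewise operations, as mesh-independent policy iteration
or V-cycles with Jacobi smoothing would do. Let $\dt=\dx^\beta$ with $\beta$
rational. For $\beta\ge1$ it can. For $0<\beta<1$, suppose that the
coefficients are Lipschitz and polynomial-time computable, and that the
diffusion vectors of three controls satisfy a Diophantine condition at one
point. We construct a fixed control-dependent source term for which
approximating the discrete solution is $\EXP$-complete. Hence no such solver
exists unless $\PSPACE=\EXP$. This includes uniformly parabolic equations in
one dimension whose three-point discretisation is easy to solve, so the wide
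stencil itself creates the difficulty. For constant rank-one diffusions
without drift, with one diffusion vector not an integer multiple of another,
we show unconditionally that policy iteration can need a number of iterations
of order $\sqrt{\dt/\dx}$ to halve the error. Finally, for certain degenerate
equations with constant coefficients and smooth sources, the viscosity
solution itself is $\EXP$-hard to evaluate.
\end{abstract}

\section{Introduction}

This article concerns the algebraic systems that semi-Lagrangian schemes
produce for the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{eq:hjb}
u_t-\min_{\alpha\in\A}\Big\{\tfrac12\operatorname{tr}
\big[\sigma^\alpha\sigma^{\alpha,T}D^2u\big]+b^\alpha\cdot Du+f^\alpha\Big\}=0
\quad\text{in }(0,T]\times\Omega,
\end{equation}
with zero initial and Dirichlet data. Here $\Omega=(-1,1)^d$ with $d\ge1$. The
control set $\A$ is finite, as it is after discretisation of the controls. The
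drift $b^\alpha(x)$ and the columns
$\sigma^\alpha_1(x),\dots,\sigma^\alpha_P(x)\in\R^d$ of $\sigma^\alpha$ are
Lipschitz continuous.

The linear interpolation semi-Lagrangian (LISL) scheme of \cite{CF,DJ} takes
second differences over the displacements $\pm\sqrt{\dx}\,\sigma_p^\alpha$ and
interpolates on a mesh of width $\dx$. It is monotone for every diffusion
matrix. Reisinger and Rotaetxe Arto \cite{RR} showed how to truncate its
stencil at the boundary; see \cite{PRR} for error bounds and \cite{CPS} for
another boundary treatment. Because truncation tightens the CFL condition,
they turned to implicit steps. They solved these by policy iteration with
multigrid preconditioning, both for $\dt=\dx$ and for $\dt=T$, and reported
roughly mesh-independent behaviour of an aggregation-based linear solver.

The linear systems are diagonally dominant M-matrix systems, for which nearly
linear time algorithms are now known \cite{Cohen,PS}. What remains is the
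non-linear system. Policy iteration is a Newton method \cite{BMZ}. At the
level of the PDE it converges geometrically for viscous Hamilton-Jacobi
equations, and locally quadratically for smooth uniformly parabolic ones
\cite{Gomes}. Non-linear multigrid methods have been developed for fixed
stencils \cite{Hoppe,HW}. One may therefore hope that some combination of
these ideas solves an implicit LISL step in a number of iterations that is
bounded, or at worst polylogarithmic, under mesh refinement.

Our first goal is to decide for which time steps this is possible. Let
$\dt=\dx^\beta$. For $\beta\ge1$ the Jacobi iteration already suffices,
including in the truncated rows. For $0<\beta<1$ we prove that approximating
the solution of one step can be complete for exponential time
(Theorem~\ref{thm:main}). We need computable coefficients and three controls
whose diffusion vectors are incommensurate at one point, in the sense of
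condition (D) below. Only the source $f^\alpha$ is ours to choose, and it does
not depend on the mesh. If $\PSPACE\ne\EXP$, the threshold for
polylogarithmically many parallel rounds is thus exactly $\beta=1$, even when
a round may solve an arbitrary linear system exactly.

The cause is the width of the stencil. Sums of incommensurate steps of length
$\sqrt{\dx}$ remain distinguishable on a mesh of width $\dx$ for a long time.
The stencil graph therefore behaves locally like a large piece of $\Z^3$, even
if $d=1$. On this hidden lattice each control moves along one axis only, so
the discrete problem is degenerate even when the PDE is uniformly parabolic.
The oscillatory eigenvectors with small eigenvalues observed in
\cite[Section~3.1]{RR} are a linear symptom of this decoupling. The same
mechanism gives an unconditional lower bound for policy iteration in the case
of constant rank-one diffusions (Theorem~\ref{thm:policy}).

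Our second goal is to see whether another discretisation would help. Sometimes
it does (Example~\ref{ex:1d}). But for the operator
$\inf_\alpha\alpha^TD^2u\,\alpha$ of the benchmark Problem~B in \cite{DJ,RR},
with $|\alpha|=1$ in the stationary case in $\R^3$ or $|\alpha|\le1$ in the
parabolic case in $\R^2$, the viscosity solution itself is $\EXP$-hard for a
suitable smooth source (Theorem~\ref{thm:pde}).

The closest earlier results concern general Markov decision processes.
Papadimitriou and Tsitsiklis \cite{PT} proved that solving them exactly is
$\mathsf P$-complete, and Balaji et al.\ \cite{Balaji} proved
$\EXP$-completeness for horizons written in binary. Those reductions choose
the transition graph freely and concern exact solutions, whereas here the
scheme dictates the transitions and an error is allowed. To tolerate that
error we use the sum-check method \cite{LFKN}, applied one time step at a time
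as in \cite{FL,GKR}. Proposition~\ref{prop:circuit} restates this known
technique and is proved only for completeness. Interactive proofs were linked
to approximate planning in \cite{Allender}, and the duality between
axis-parallel martingales and separately convex functions goes back to
\cite{AH}. For differential equations, Lipschitz ODEs can be
$\PSPACE$-complete \cite{Kawamura}, the Poisson problem corresponds to
$\#\mathsf P$ \cite{KSZ}, and broad classes of linear evolution equations can
be solved in polynomial space \cite{KPSZ}. The new step here is to realise an
arbitrary computation inside a prescribed scheme, or a prescribed operator,
through the source term alone.

Section~\ref{sec:scheme} defines the scheme and the class of solvers and
states the main result. Section~\ref{sec:network} encodes a computation in a
network of lines. Section~\ref{sec:lower} proves the lower bounds for the LISL
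scheme, Section~\ref{sec:pde} treats viscosity solutions, and
Section~\ref{sec:end} concludes.

\section{The implicit LISL step}\label{sec:scheme}

\subsection{Definition of the truncated scheme}

Let $\dx=2^{-\ell}$ and let $\mathcal I$ be multilinear interpolation on
$\dx\,\Z^d\cap\bar\Omega$. We use the truncated Scheme~2 of \cite{RR}. Put
$M=P+1$, $y_p^\pm=\pm\sqrt{\dx}\,\sigma^\alpha_p(x)$ for $p\le P$, and
$y_M^\pm=\dx\,b^\alpha(x)$. Let $\mu_p^\pm$ be the largest $\mu\le1$ with
$x+\mu y_p^\pm\in\bar\Omega$. At interior nodes define
\[
L^\alpha U(x)=\sum_{p=1}^M\sum_\pm\frac{A_p^\pm}{2\dx}
\big(\mathcal IU(x+\mu_p^\pm y_p^\pm)-U(x)\big),
\]
where $A_p^\pm=2/\big(\mu_p^\pm(\mu_p^++\mu_p^-)\big)$ for $p\le P$ and
$A_M^\pm=1/\mu_M^\pm$. The first implicit Euler step for \eqref{eq:hjb} is
\begin{equation}\label{eq:step}
\frac{U}{\dt}=\min_{\alpha\in\A}\{L^\alpha U+f^\alpha\}
\ \text{ at interior nodes},\qquad U=0\ \text{ on }\partial\Omega.
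\end{equation}
At nodes where no stencil is truncated this reads
\begin{equation}\label{eq:dpp}
U=\min_{\alpha\in\A}\{\gamma\,\Pi^\alpha U+\eta f^\alpha\},\qquad
\gamma=\frac{M\dt}{\dx+M\dt},\qquad \eta=\frac{\dx\,\dt}{\dx+M\dt}.
\end{equation}
The stochastic matrix $\Pi^\alpha$ picks one of the $2M$ displacements
$y_p^\pm$ uniformly and rounds the endpoint to a node, with the interpolation
weights as probabilities. The rounding error has mean zero and is at most
$\dx$ in each coordinate.

\begin{proposition}\label{prop:jacobi}
System \eqref{eq:step} has a unique solution. A Jacobi-type value iteration
converges to it in the maximum norm with factor at most $\gamma$, and
\begin{equation}\label{eq:mp}
\dt\min\big(0,\min_{x,\alpha}f^\alpha\big)\le U\le
\dt\max\big(0,\max_x\min_\alpha f^\alpha\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $L^\alpha U=N^\alpha U-\Lambda^\alpha U$, where $N^\alpha\ge0$ and
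$\Lambda^\alpha=\sum_{p,\pm}A_p^\pm/(2\dx)\ge M/\dx$. Then \eqref{eq:step} is
equivalent to
\[
U=\min_\alpha\frac{N^\alpha U+f^\alpha}{1/\dt+\Lambda^\alpha}.
\]
A truncated endpoint lies on a face of $\Omega$, so its interpolation involves
only boundary nodes. For each $p$, the weights $A_p^\pm$ of the untruncated
endpoints sum to at most $2$. Hence each row of $N^\alpha$ puts weight at most
$M/\dx$ on interior nodes, and the right-hand side is a $\gamma$-contraction.
Evaluating \eqref{eq:step} at extrema of $U$ gives \eqref{eq:mp}.
\end{proof}

\subsection{Fast parallel solvers}

A real number or function is \emph{polynomial-time computable} if it can be
evaluated to accuracy $2^{-m}$ in time polynomial in $m$; see \cite{Ko}. All
cut-off functions below are built from one fixed polynomial-time computable
smooth step. Recall that $\mathsf P\subseteq\PSPACE\subseteq\EXP$, that
$\mathsf P\ne\EXP$ is a theorem, and that $\PSPACE\ne\EXP$ is a standard
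conjecture. The class $\mathsf{NC}$ consists of the maps computed by
logspace-uniform Boolean circuits of polynomial size and polylogarithmic
depth.

\begin{definition}\label{def:fast}
For a tolerance $\varepsilon$ put $m=\log_2(1/\dx)+\log_2(1/\varepsilon)$. A
\emph{fast parallel solver} starts from the mesh parameters, the tolerance and
the nodal values of the data, given to $\poly(m)$ bits. It performs $\poly(m)$
rounds, each of which applies a fixed $\mathsf{NC}$ map to a state of at most
$2^{\poly(m)}$ bits. It returns the solution with maximum error at most
$\varepsilon$.
\end{definition}

A round can perform nodewise arithmetic, minimisation over $\A$, grid
transfers, inner products and matrix products. It can also solve any
non-singular rational linear system exactly \cite{Cook}. The definition
therefore covers policy iteration, semismooth Newton and penalty iterations,
nested iteration, and non-linear V-cycles with Jacobi smoothing, whenever the
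total iteration count is polylogarithmic in $1/\dx$ and $1/\varepsilon$. In
particular it covers these methods if they have a mesh-independent convergence
factor. It does not cover non-linear lexicographic Gauss-Seidel sweeps or
non-linear W-cycles, which contain long chains of dependent operations.

\begin{proposition}\label{prop:space}
If the data are polynomial-time computable, every output bit of a fast
parallel solver can be computed in space $\poly(m)$.
\end{proposition}

\begin{proof}
An output bit of an $\mathsf{NC}$ map can be computed in space polylogarithmic
in the input length, given access to the input bits \cite{Borodin}. Here this
space is $\poly(m)$. Whenever a bit of the previous state is needed, recompute
it recursively. The recursion has depth $\poly(m)$, and each initial bit is
computable in time $\poly(m)$.
\end{proof}

\subsection{The time step threshold}

Our structural assumption involves three controls and one point.
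\begin{enumerate}
\item[(D)] There are a point $x_0\in\Omega$ with dyadic rational coordinates
and controls $\alpha_1,\alpha_2,\alpha_3$ such that the vectors
$\sigma_p^{\alpha_k}(x_0)$ are polynomial-time computable and, for some
$c_0>0$ and integer $D\ge1$,
\[
\lambda(z):=\sum_{k=1}^3\sum_{p=1}^Pz_{k,p}\,\sigma_p^{\alpha_k}(x_0)
\quad\text{satisfies}\quad|\lambda(z)|_\infty\ge c_0|z|_\infty^{-D}
\quad(0\ne z\in\Z^{3P}).
\]
\end{enumerate}
Condition (D) holds if the $3P$ vectors have algebraic entries and are
linearly independent over $\mathbb Q$. Indeed, some coordinate of $\lambda(z)$
is then a non-zero element of a fixed number field, with bounded denominator
and conjugates of size $O(|z|_\infty)$. Its norm is bounded away from zero,
which gives the inequality. In particular, any problem with at least three
controls satisfies (D) after an arbitrarily small constant perturbation of the
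$\sigma^\alpha$.

\begin{theorem}\label{thm:main}
Assume {\rm(D)}, and let $\dt=\dx^\beta$ with $\beta\in(0,1)$ rational. Let
either
\begin{enumerate}[label=\alph*)]
\item $s\ge1$ be an integer and $\varepsilon=\dx^{1+s/2+\delta}$ with
$\delta>0$ rational, or
\item $s=\infty$ and $\varepsilon=\dx^{\log_2(1/\dx)}$.
\end{enumerate}
There are non-negative, polynomial-time computable functions
$f^\alpha\in C^s_c(\Omega)$, independent of time and of the mesh, for which the
following problem is $\EXP$-hard: given $\ell$ in unary and a node $x$ of the
mesh with $\dx=2^{-\ell}$, compute the solution $U(x)$ of \eqref{eq:step} to
within $\varepsilon$. If $\sigma^\alpha$ and $b^\alpha$ are polynomial-time
computable, the problem can also be solved in exponential time.
\end{theorem}

The proof is given in Sections~\ref{sec:network} and~\ref{sec:lower}.

\begin{corollary}\label{cor:threshold}
Assume {\rm(D)}, let $\sigma^\alpha$ and $b^\alpha$ be polynomial-time
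computable, and suppose that $\PSPACE\ne\EXP$. Let $\dt=\dx^\beta$ with
$\beta>0$ rational. Then \eqref{eq:step} has a fast parallel solver for all
sources with $|f^\alpha|\le1$ if and only if $\beta\ge1$.
\end{corollary}

\begin{proof}
If $\beta\ge1$, then $\gamma\le M/(M+1)$ and Proposition~\ref{prop:jacobi}
applies. If $\beta<1$, combine Proposition~\ref{prop:space} with
Theorem~\ref{thm:main}, whose source is constructed with $f^\alpha\le1$.
\end{proof}

\begin{remark}
The tolerance need not be unusually small. For $3/4<\beta<1$, $s=1$ and small
$\delta$, we have $\dt(\dt+\dx)=o(\varepsilon)$. With $C^1$ data it is
therefore already $\EXP$-hard to solve the step to the order of its formal
local error.
\end{remark}

\begin{example}\label{ex:B}
Problem~B of \cite{DJ,RR} has $d=2$, $P=1$, $b^\alpha=0$ and
$\sigma^\alpha=\sqrt2\,\alpha$. Take the $N_\alpha$-th roots of unity as
controls. For a primitive root $\zeta$, the numbers $1,\zeta,\zeta^2$ are
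independent over $\mathbb Q$ unless $N_\alpha\in\{1,2,3,4,6\}$. Thus (D) holds
for every other $N_\alpha$, including the value $40$ used in \cite{RR}.
\end{example}

\begin{example}\label{ex:1d}
Let $d=P=1$, $b^\alpha=0$ and $\sigma^\alpha\in\{1,\sqrt2,\sqrt3\}$. The
equation is uniformly parabolic and (D) holds. Now replace $L^\alpha$ by
$a_\alpha\partial^2$, where $a_\alpha=(\sigma^\alpha)^2/2$ and $\partial^2$ is
the three-point second difference. With $k=1/(a_{\min}\dt)$, the implicit step
is equivalent to
\[
U=(k-\partial^2)^{-1}\min_\alpha
\Big\{\Big(k-\frac1{a_\alpha\dt}\Big)U+\frac{f^\alpha}{a_\alpha}\Big\}.
\]
Since $\|(k-\partial^2)^{-1}\|_\infty\le1/k$, this is a contraction with factor
$1-a_{\min}/a_{\max}=2/3$ for all $\dx$ and $\dt$. Each iteration costs one
tridiagonal solve. Here the hardness is due entirely to the wide stencil.
\end{example}

\section{Encoding a computation in a network of lines}\label{sec:network}

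Fix an $\EXP$-complete set $\Lang$ of positive integers. From now on $\nu$ is a
positive integer with $n$ binary digits, and ``polynomial'' means polynomial
in $n$.

\subsection{Circuits of minima and means}

A \emph{circuit} is a finite list of numbered gates. Gate $i$ is either an
input with value $v_i\in\{0,1\}$, or has two predecessors $j,j'<i$, possibly
equal, and value $v_i=\min(v_j,v_{j'})$ or $v_i=(v_j+v_{j'})/2$. The last gate
is the output. A family of circuits indexed by $\nu$ is \emph{explicit} if the
number of gates, and the description of any one gate, can be computed in
polynomial time.

\begin{proposition}[after \cite{LFKN,FL,GKR}]\label{prop:circuit}
There is an explicit family whose output is $0$ if $\nu\in\Lang$ and at least
$1/2$ otherwise.
\end{proposition}

\begin{proof}
Write a one-tape machine for $\Lang$ as a cellular automaton
$c_{t+1}(y)=\Phi(c_t(y-1),c_t(y),c_t(y+1))$ on $\Z/2^m\Z$, with $m$ polynomial.
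We may assume that the blank symbol is $0$, that $c_0$ is non-blank only in the
first $n+1$ cells, and that $\nu\in\Lang$ if and only if $c_{2^m}(0)=1$.
Regard the alphabet as a subset of a field $\F$ of characteristic two, and
$\Phi$ as a polynomial of bounded degree. Identify cells with $\{0,1\}^m$ and
let $C_t:\F^m\to\F$ be the multilinear extension of $c_t$. Put
\begin{align*}
\mathrm{eq}(x,y)&=\prod_i\big(x_iy_i+(1-x_i)(1-y_i)\big),\\
\mathrm{nx}(x,y)&=\prod_ix_i(1-y_i)+\sum_k(1-x_k)y_k
\prod_{i<k}x_i(1-y_i)\prod_{i>k}\mathrm{eq}(x_i,y_i).
\end{align*}
On cells these are the indicators of $y=x$ and of $y=x+1$. The polynomial
$C_0(x)=\sum_yc_0(y)\,\mathrm{eq}(x,y)$ can be evaluated in polynomial time.
Moreover $C_{t+1}(x)=\sum_{y\in\{0,1\}^{3m}}G_t(x,y)$, where $y=(y^1,y^2,y^3)$
and
\[
G_t(x,y)=\mathrm{eq}(x,y^2)\,\mathrm{nx}(y^1,y^2)\,\mathrm{nx}(y^2,y^3)\,
\Phi\big(C_t(y^1),C_t(y^2),C_t(y^3)\big),
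\]
because both sides are multilinear in $x$ and agree on cells.

List $C_0$, then $G_0$, then the polynomials obtained from $G_0$ by summing
the last remaining variable over $\{0,1\}$ until $C_1$ is reached, then $G_1$,
and so on. This gives $Q_0=C_0,\dots,Q_J=C_{2^m}$ with $J=(3m+1)2^m$, all of
degree $O(m)$. For every $l\ge1$ and every argument $x$ of $Q_l$, there is a
curve $\theta\mapsto x'(\theta)$ of degree at most two such that $Q_l(x)$ is
obtained by a polynomial-time rule from the univariate polynomial
$Q_{l-1}(x'(\theta))$. In a summation step take $x'(\theta)=(x,\theta)$ and add
the values at $0$ and $1$. If $Q_l=G_t$, take the quadratic curve passing
through $y^1,y^2,y^3$ at three fixed parameters and use the formula for $G_t$.
These univariate polynomials have degree at most some $d_1=O(m)$. Take
$\F=\F_2[X]/(X^{2\cdot3^j}+X^{3^j}+1)$, which is a field, with $j$ minimal
such that $|\F|\ge2Jd_1$ and $\F$ can hold the alphabet.

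For $c\in\F$, let $V(0,x,c)$ be $0$ if $Q_0(x)=c$ and $1$ otherwise. For
$l\ge1$, let $V(l,x,c)$ be the minimum, over polynomials $q$ of degree at most
$d_1$, of
\[
\begin{cases}
|\F|^{-1}\sum_{\theta\in\F}V\big(l-1,x'(\theta),q(\theta)\big)
&\text{if the rule applied to $q$ gives $c$},\\
1&\text{otherwise}.
\end{cases}
\]
If $Q_l(x)=c$, the choice $q=Q_{l-1}\circ x'$ shows inductively that
$V(l,x,c)=0$. If $Q_l(x)\ne c$, every $q$ in the first case differs from
$Q_{l-1}\circ x'$ and so agrees with it at no more than $d_1$ points.
Inductively, $V(l,x,c)\ge1-ld_1/|\F|\ge1/2$. We take $V(J,0,1)$ as the output.

Each minimum and each mean ranges over a set whose size is a power of two, and
so is a complete binary tree of gates. Name a gate by $l$, its height in the
trees of layer $l$, the pair $(x,c)$ and its position in the tree, in this
order and with fields of fixed length. Names have polynomial length, and
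predecessors have smaller names. Declare unused names to be inputs and discard
those after the output. The resulting family is explicit.
\end{proof}

\subsection{Definition and properties of the network}

We first give each gate $i$ an abscissa $\xi_i$. Replace the gate numbered $g$
by three gates numbered $9g-6$, $9g-3$, $9g$, with abscissae $9g-6$, $9g$,
$9g-3$. If $g$ is the mean of gates $g_1$ and $g_2$, the first two new gates
copy $9g_1$ and $9g_2$, as minima with equal predecessors, and $9g$ is their
mean. Otherwise the first two are unused inputs, and $9g$ inherits the
description of $g$, with predecessor numbers multiplied by $9$.

Let $S$ be the number of the new output gate. The gate numbers are distinct
multiples of $3$ in $[3,S]$, and so are the abscissae. Order the predecessors
of $i$ so that $\xi_j\le\xi_{j'}$. Then $\xi_{j'}<\xi_i$ for a minimum, and
$\xi_j+3=\xi_i=\xi_{j'}-3$ for a mean. Fix $R=R_n=2^{q(n)}$, with $q$ a
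strictly increasing integer polynomial, such that $R\ge\max(24S^2,2^{2n+5})$
for all $\nu$ with $n$ digits.

\begin{definition}
The network $K\subset\R^3$ is the union of the \emph{tracks}
\[
\mathsf X_i=\{(t,i,i):t\in I_i\},\qquad
\mathsf Y_{ij}=\{(\xi_j,t,i):t\ge j\},\qquad
\mathsf Z_i=\{(\xi_i,i,t):t\ge i\}.
\]
Here $i$ runs over the gates, and in $\mathsf Y_{ij}$ the index $j$ runs over
both predecessors of $i$. The interval $I_i$ is $[\xi_j,\infty)$ for a
minimum, $[\xi_j,\xi_{j'}]$ for a mean, $\R$ for an input $0$, and empty for an
input $1$. The starting point is $y^\circ=(\xi_S,S,S)$.
\end{definition}

A controller steers a particle along the tracks. The controller chooses the
track but not the direction of motion, and loses if the particle reaches an
endpoint with no way to continue.

\begin{proposition}\label{prop:network}
The network has the following properties.
\begin{enumerate}[label=\alph*)]
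\item Distinct tracks lie on distinct lines. If two of these lines meet, then
the tracks meet there and no third line does. We call such points junctions.
The tracks through a given integer point can be found in polynomial time.
\item For each $y\in\Z^3$ there is an axis $k$ with $y+e_k\notin K$ and
$y-e_k\notin K$.
\item If $\nu\in\Lang$, there is a rule for changing tracks at junctions under
which a particle started at $y^\circ$ is always at an interior point of its
current track.
\item There is $w:K\to[0,1]$, convex on each track and zero outside $[0,R]^3$,
with $w(y^\circ)\ge1/4$ if $\nu\notin\Lang$. On each track $w$ is the
restriction of a convex $C^3$ function whose $C^3$ norm within distance $1$ of
the track is bounded by an absolute constant. On the tracks $\mathsf Z_i$ its
slope is at most $4/R$ in modulus.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{a)} Comparing coordinates, the only intersections of lines are
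\[
\mathsf X_i\cap\mathsf Z_i=\{(\xi_i,i,i)\},\qquad
\mathsf X_i\cap\mathsf Y_{ij}=\{(\xi_j,i,i)\},\qquad
\mathsf Y_{ij}\cap\mathsf Z_j=\{(\xi_j,j,i)\},
\]
and these points are all different. A track through $y$ is determined by the
gate numbered $y_2$ or $y_3$ and its predecessors.

\emph{b)} Let $y^*\in(3\Z)^3$ satisfy $|y-y^*|_\infty\le1$. If a track contains
a neighbour of $y$, its two fixed coordinates agree with those of $y^*$, so its
line passes through $y^*$. By a), all such tracks lie in one plane
$\{x_k=y_k^*\}$. If $y$ lies in this plane, take the axis $k$. Otherwise take
any other axis.

\emph{c)} Suppose the particle is at $(\xi_i,i,i)$ with $v_i=0$, as it is
initially. Put it on $\mathsf X_i$. If $i$ is an input, this track is a whole
line. If $i$ is a minimum, choose a predecessor $j$ with $v_j=0$ and wait until
the abscissa is $\xi_j$. If $i$ is a mean, both predecessors have value $0$,
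and we wait until the abscissa of either one, say $j$, is reached. Then follow
$\mathsf Y_{ij}$ to its endpoint, follow $\mathsf Z_j$ to its endpoint
$(\xi_j,j,j)$, and repeat.

\emph{d)} Let $\vartheta(t)=(1-t/R)_+^4$. Define $\bar v_i=v_i$ for an input,
$\bar v_i=(\bar v_j+\bar v_{j'})/2$ for a mean, and
$\bar v_i=m_i\vartheta(\xi_i)$ with $m_i=\min(\bar v_j,\bar v_{j'})$ for a
minimum. For each predecessor $j$ of $i$, put $c_{ij}=\bar v_j$ if $i$ is a
mean and $c_{ij}=m_i\vartheta(\xi_j)$ if $i$ is a minimum. Thus
$0\le c_{ij}\le\bar v_j$. In terms of the track parameter $t$, set
\begin{align*}
w&=\bar v_i\,\vartheta(i)\vartheta(t)&&\text{on }\mathsf Z_i,\\
w&=\vartheta(i)\vartheta(t)\Big[c_{ij}+(\bar v_j-c_{ij})
\Big(\frac{i-t}{i-j}\Big)_+^4\Big]&&\text{on }\mathsf Y_{ij},\\
w&=m_i\,\vartheta(i)^2\vartheta(t)&&\text{on }\mathsf X_i\text{ for a minimum}.
\end{align*}
For a mean, let $w$ be affine on $\mathsf X_i$ with end values
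$\vartheta(i)^2\bar v_j$ and $\vartheta(i)^2\bar v_{j'}$. For an input $0$, let
$w=0$ on $\mathsf X_i$. At the three kinds of junction in a), the two
definitions agree and give $\bar v_i\vartheta(i)^2$, $c_{ij}\vartheta(i)^2$ and
$\bar v_j\vartheta(i)\vartheta(j)$. A product of non-negative, non-increasing
convex functions is convex, so $w$ is convex on each track. The support and
derivative bounds are read off from the formulae. By induction
$\bar v_i\ge v_i\vartheta(S)^i$, whence
\[
w(y^\circ)\ge v_S\,\vartheta(S)^{S+2}\ge v_S\big(1-4S(S+2)/R\big)\ge v_S/2.
\qedhere
\]
\end{proof}

\section{Lower bounds for the LISL scheme}\label{sec:lower}

In this section $h=\dx$ and distances are taken in the maximum norm. Constants
$c,C>0$ do not depend on $\nu$ or on the mesh. Fix a smooth function
$B:\R^d\to[0,1]$ with $B(x)=1$ for $|x|_\infty\le1$ and $B(x)=0$ for
$|x|_\infty\ge2$.

\subsection{Construction of the source term}

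Choose an even integer $\kappa$ such that $\kappa\beta/4$ is an integer and
\[
\kappa\beta/4\ge3D+6,\qquad\kappa(1-\beta)\ge4,\qquad
\kappa\delta\ge s(3D+1)+2\ \text{ if }s<\infty.
\]
The instance $\nu$ will be read off on the mesh of width $h=R^{-\kappa}$. Put
\[
H=R^3,\qquad\varrho=h^{\beta/4},\qquad r=\sqrt h\,R^{-3D-1},\qquad
x_\nu=x_0+4\nu\varrho\,e_1,
\]
and $\mathcal Q_\nu=\{x:|x-x_\nu|_\infty<\varrho\}$. We use only sufficiently
large $n$, which does not affect hardness. Then $x_\nu$ is a node and no
stencil centred in $\mathcal Q_\nu$ is truncated. The cubes $\mathcal Q_\nu$
are disjoint, since $\varrho$ decreases by a factor of at least $8$ when $n$
increases by one. We also have
\begin{equation}\label{eq:scales}
\sqrt h\le\varrho^2,\qquad\varrho\le R^{-3D-6},\qquad r\ge Rh,\qquad
\gamma^H\ge1-Hh/\dt\ge\tfrac12 .
\end{equation}

For $z\in\Z^{3P}$ define a point $x(z)\in\R^d$ and a point $\pi(z)\in\Z^3$ by
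\[
x(z)=x_\nu+\sqrt h\,\lambda(z),\qquad
\pi(z)=y^\circ+\sum_{k,p}z_{k,p}\,e_k.
\]
By (D), distinct $z,z'$ with $|z|_\infty,|z'|_\infty\le H+1$ satisfy
\begin{equation}\label{eq:sep}
|x(z)-x(z')|_\infty\ge c\sqrt h\,R^{-3D}>10r.
\end{equation}
Points of $\mathcal Q_\nu$ are within $R\varrho$ of $x_0$. Therefore a step of
the chain $\Pi^{\alpha_k}$ from a node of $\mathcal Q_\nu$ has displacement
\begin{equation}\label{eq:track}
\sqrt h\,\lambda(\Delta z)+\text{error},\qquad
|\text{error}|_\infty\le C(\sqrt h\,R\varrho+h)\le r/H.
\end{equation}
Here $\Delta z=\pm e_{k,p}$ if $y_p^\pm$ with $p\le P$ was drawn, which we call
a diffusion step, and $\Delta z=0$ for a drift step.

Call $z$ \emph{active} if $|z|_\infty\le H$ and $\pi(z)\in K\cap[0,R]^3$. Call a
control \emph{legal} at $z$ if it equals $\alpha_k$ for some $k\in\{1,2,3\}$ and
$\pi(z)$ is an interior point of a track parallel to $e_k$. Define
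\[
f^\alpha=\sum_\nu f_\nu^\alpha,\qquad
f_\nu^\alpha(x)=a_n\sum_{\substack{z\text{ active}\\
\alpha\text{ not legal at }z}}B\Big(\frac{x-x(z)}r\Big),
\]
with $a_n=r^s/R$ if $s<\infty$ and $a_n=r^n$ if $s=\infty$.

\begin{proposition}\label{prop:data}
We have $0\le f^\alpha\le1$ and $f^\alpha\in C_c^s(\Omega)$, and $f^\alpha$ is
polynomial-time computable.
\end{proposition}

\begin{proof}
By \eqref{eq:scales} and \eqref{eq:sep}, the bumps in $f^\alpha_\nu$ have
disjoint supports inside $\mathcal Q_\nu$. For each finite $j\le s$ we have
$\|f_\nu^\alpha\|_{C^j}\le C_ja_nr^{-j}\to0$. As the cubes are disjoint, the
series converges in $C^j$.

To evaluate $f^\alpha(x)$ to accuracy $2^{-m}$, only $n\le m$ matters, and for
each $n$ the candidate $\nu$ is found by rounding. We must then find the $z$
with $|z|_\infty\le H$ and $|x-x(z)|_\infty\le2r$, if it exists. Replace the
data by rationals so accurate that every $x-x(z)$ changes by less than $r$, and
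relax $2r$ to $3r$. This is an integer program in the fixed number $3P$ of
variables, so it can be solved in polynomial time by Lenstra's theorem
\cite{Lenstra}. By \eqref{eq:sep} it has at most one solution.
Proposition~\ref{prop:network}a) then decides activity and legality.
\end{proof}

\subsection{Bounds on the discrete solution}

A particle that has left the network might return to it, or reach the bumps of
another instance. We first show that the controller can avoid both. Let
$\mathcal N=\{x(z):z\text{ active}\}$, and let $U$ solve \eqref{eq:step} on the
mesh belonging to $\nu$. By \eqref{eq:mp}, $0\le U\le1$.

\begin{proposition}\label{prop:escape}
At every node with $|x-x_\nu|_\infty\le\varrho/2$ and
$\dist(x,\mathcal N)\ge3r$ we have $U(x)\le Ce^{-cR}$.
\end{proposition}

\begin{proof}
Call $\alpha_k$ \emph{safe} at a node $x\in\mathcal Q_\nu$ if all its diffusion
steps from $x$ end at distance at least $3r$ from $\mathcal N$. Some control is
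safe. Indeed, if $\alpha_1$ is not, then by \eqref{eq:track} the node $x$ is
within $4r$ of some $x(z^*)$ with $|z^*|_\infty\le H+1$. Let $k$ be the axis
given by Proposition~\ref{prop:network}b) for $\pi(z^*)$. If $\alpha_k$ were
not safe, $x$ would also be within $4r$ of $x(z\mp e_{k,p})$ for some active
$z$. Then \eqref{eq:sep} gives $z=z^*\pm e_{k,p}$, so $\pi(z^*)\pm e_k\in K$, a
contradiction.

A drift step has length at most $C_1h$. With $\theta=(\log2)/C_1$, put
\[
\phi(x)=\exp\Big(-\frac\theta h\min\big\{(\dist(x,\mathcal N)-2r)_+,\,r\big\}\Big),
\qquad\phi_0=e^{-\theta r/h}\le e^{-\theta R}.
\]
A drift step at most doubles $\phi$ and has probability $1/M\le1/2$. Hence
$\Pi^\alpha\phi\le\phi+\phi_0$ for a safe control $\alpha$.

Next let $\mu=R/\varrho$ and
$\psi(x)=\sum_{i=1}^d\cosh\big(\mu(x-x_\nu)_i\big)/\cosh R$. A step has mean
$O(h)$ and length $O(\sqrt h)$, and $\mu\sqrt h\to0$. By Taylor expansion,
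$\Pi^\alpha\psi\le(1+C\mu^2h)\psi$ in $\mathcal Q_\nu$. Since
$\mu^2\dt=R^2\varrho^2\to0$ and $\gamma^{-1}=1+h/(M\dt)$, we obtain
$\gamma\Pi^\alpha\psi\le\psi$.

Thus $V=\phi+\gamma\phi_0/(1-\gamma)+\psi$ satisfies $\gamma\Pi^\alpha V\le V$
for a safe control. At nodes of $\mathcal Q_\nu$ with
$\dist(x,\mathcal N)\ge2r$ the source vanishes, so
$U-V\le\gamma\Pi^\alpha(U-V)$ there. At all other nodes $V\ge1\ge U$. Hence
$U-V$ has no positive maximum. At the nodes in the statement,
$V\le(1+M\dt/h)e^{-\theta R}+2de^{-R/2}$, and $\dt/h\le R^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run a controlled chain $X_0=x_\nu,X_1,\dots,X_H$. By \eqref{eq:scales} it stays
within $CH\sqrt h\le\varrho/2$ of $x_\nu$. Starting from $z_0=0$, add up the
increments $\Delta z$ of \eqref{eq:track} to obtain $z_1,z_2,\dots$. Stop at
the first time $\tau$ at which $\pi(z_\tau)\notin[0,R]^3$, or the chosen control
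is not legal at $z_\tau$, or $\tau=H$. For $l\le\tau$,
\begin{equation}\label{eq:shadow}
\pi(z_l)\in K,\qquad|z_l|_\infty\le H,\qquad|X_l-x(z_l)|_\infty\le r.
\end{equation}
Up to time $\tau$, the process $\pi(z_l)$ is a martingale in $[-1,R+1]^3$ which
makes a unit step with probability $P/M\ge1/2$ and otherwise rests. Its mean
square displacement shows that, from any intermediate time, the conditional
expectation of the remaining duration is at most $6(R+1)^2\le8R^2$. Markov's
inequality, applied to successive blocks of $16R^2$ steps, gives
\begin{equation}\label{eq:tail}
\Prob(\tau=H)\le2^{1-R/16}.
\end{equation}

Suppose that $\nu\in\Lang$, and use the rule of
Proposition~\ref{prop:network}c). All chosen controls are legal, so by
\eqref{eq:sep} and \eqref{eq:shadow} no cost is incurred. Then \eqref{eq:dpp}
gives $U(x_\nu)\le\E\,U(X_\tau)$. If $\tau<H$, then $z_\tau$ is not active, so
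$\dist(X_\tau,\mathcal N)\ge9r$. Proposition~\ref{prop:escape} and
\eqref{eq:tail} yield $U(x_\nu)\le Ce^{-cR}$. For large $n$ this is at most
$\varepsilon$, because $\log(1/\varepsilon)=O(\log^2R)$.

Suppose that $\nu\notin\Lang$, and use at each node a control attaining the
minimum in \eqref{eq:dpp}. As $w$ is convex on tracks, $w(\pi(z_l))$ is a
submartingale up to time $\tau$. Therefore
\[
\tfrac14\le\E\,w(\pi(z_\tau))\le
\Prob\big(\tau<H,\ \pi(z_\tau)\in[0,R]^3\big)+\Prob(\tau=H).
\]
For large $n$ the first event has probability at least $1/8$. On it, $z_\tau$
is active and the chosen control $\alpha$ is not legal, so
$f^\alpha(X_\tau)=a_n$ by \eqref{eq:shadow}. Iterating \eqref{eq:dpp}, and using
$f\ge0$, $U\ge0$ and $\eta\ge h/(M+1)$, we get
\[
U(x_\nu)\ge\tfrac18\gamma^H\eta\,a_n\ge c\,h\,a_n.
\]
If $s<\infty$, then $ha_n=h^{1+s/2}R^{-s(3D+1)-1}\ge R\varepsilon$. If
$s=\infty$, then $ha_n\ge h^{n+1}\ge\varepsilon/h$, since
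$\log_2(1/h)\ge n+2$. In both cases $U(x_\nu)\ge4\varepsilon$ for large $n$.

An $\varepsilon$-approximation of $U(x_\nu)$ thus decides whether
$\nu\in\Lang$. The level $\ell=\kappa q(n)$ and the node $x_\nu$ are computable
in polynomial time, which proves hardness. For the upper bound, the iteration
of Proposition~\ref{prop:jacobi} needs $O(h^{-1}\log(1/\varepsilon))$ sweeps over
$O(h^{-d})$ nodes. All $\mu_p^\pm$ are at least $c\sqrt h$, so the weights are
polynomially bounded in $1/h$ and a working precision of $\poly(\ell)$ bits
suffices.
\end{proof}

\subsection{Performance of policy iteration}

Policy iteration starts from the previous time level $U^0=0$. Given $U^k$, it
chooses at each node a control minimising $L^\alpha U^k+f^\alpha$, and solves
the resulting linear system for $U^{k+1}$. The iterates satisfy
$U^1\ge U^2\ge\dots\ge U$; see \cite{BMZ}. For optimal stopping and related
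problems it is known that the policy may change at only one node per iteration
\cite{SR,RW}. A wide stencil can hide such a problem inside a uniformly
parabolic equation. The next result needs only two controls and no complexity
assumption, but its source depends on the mesh. It applies to
Examples~\ref{ex:B} and~\ref{ex:1d}.

\begin{theorem}\label{thm:policy}
Let $P=1$ and $b^\alpha=0$, and let the $\sigma^\alpha$ be constant, with
$\sigma^{\alpha_1}\ne0$ and $\sigma^{\alpha_2}\notin\Z\sigma^{\alpha_1}$ for two
controls $\alpha_1,\alpha_2$. Let $\dt=\dx^\beta$ with $0<\beta<1$. For every
sufficiently small $\dx$ there are smooth $f^\alpha$ such that, however ties
are broken,
\[
\|U^k-U\|_\infty\ge\tfrac12\|U^0-U\|_\infty>0
\qquad\text{for all }k<J:=\Big\lfloor\tfrac14\sqrt{\dt/\dx}\Big\rfloor.
\]
\end{theorem}

\begin{proof}
The drift term of $L^\alpha$ vanishes, so we use \eqref{eq:dpp} with $M=1$. Let
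\[
\mathcal G=\sqrt h\,\sigma^{\alpha_1}\Z,\qquad
10r=\sqrt h\,\min\big\{|\sigma^{\alpha_1}|_\infty,\,
\dist(\sigma^{\alpha_2},\Z\sigma^{\alpha_1})\big\}.
\]
Put $B_j(x)=B\big((x-j\sqrt h\,\sigma^{\alpha_1})/r\big)$,
$\bar B=\sum_{|j|\le J}B_j$ and $\theta=1/(16J^2)$. Define
\[
\eta f^{\alpha_1}=\theta\bar B,\qquad
\eta f^{\alpha_2}=h^{-2}(1-\bar B)-B_J-B_{-J},\qquad
\eta f^\alpha=h^{-2}\ \text{ otherwise}.
\]
The support of $\bar B$ lies within $O(\sqrt{\dt})$ of the origin. The upper
bound in \eqref{eq:mp} also holds for $U^1$, whose policy minimises $f^\alpha$.
So each $V\in\{U,U^0,U^1,\dots\}$ satisfies
\begin{equation}\label{eq:crude}
-2/h\le V\le\theta(1+\dt/h)=1+o(1).
\end{equation}
Consequently $\alpha_1$ is always chosen on the set
$\mathcal O=\{|x|_\infty\le3/4,\ \dist(x,\mathcal G)\ge2r\}$, and
$V=\gamma\Pi^{\alpha_1}V$ there.

Start the chain $\Pi^{\alpha_1}$ at a node with $|x|_\infty\le1/4$ and
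$\dist(x,\mathcal G)\ge7r$, and run it for $m=\lceil h^{\beta/2-1}\rceil$ steps
or until it leaves $\mathcal O$. Its position is a martingale with increments
$O(\sqrt h)$. Modulo $\mathcal G$ it moves only by the rounding errors, whose
sum is a martingale with increments at most $h$. By Azuma's inequality it
leaves $\mathcal O$ with probability at most $C\exp(-ch^{-\beta/2})$, and
$\gamma^m$ obeys the same bound. With \eqref{eq:crude},
\[
|V(x)|\le\omega:=Ch^{-1}\exp(-ch^{-\beta/2})=o(\theta).
\]
Every $\alpha_2$-step from the support of $\bar B$ ends at such a node.
Therefore
\begin{equation}\label{eq:stop}
|\Pi^{\alpha_2}V|\le\omega\quad\text{on the support of }\bar B.
\end{equation}

Let $\mathcal D_k$ be the set of nodes within $r-kh$ of some
$j\sqrt h\,\sigma^{\alpha_1}$ with $|j|<J-k$. We claim that $U^k\ge-\omega$ on
$\mathcal D_k$. This is clear for $k=0$; assume it for $k$. An $\alpha_1$-step
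from $\mathcal D_{k+1}$ ends in $\mathcal D_k$. So on $\mathcal D_{k+1}$ the
quantity $\gamma\Pi^\alpha U^k+\eta f^\alpha$ is at least $\theta-\omega$ for
$\alpha_1$, at most $\omega$ for $\alpha_2$, and at least $h^{-2}-2/h$
otherwise. Thus $\alpha_2$ is chosen, and \eqref{eq:stop} gives
$U^{k+1}\ge-\omega$ there. As $Jh=o(r)$, the claim yields $U^k(0)\ge-\omega$ for
all $k<J$.

To bound $U(0)$, use $\alpha_1$ until the index $j$, a simple random walk,
reaches $\pm J$. This takes a time $\tau$ with $\E\tau=J^2$. By Doob's
inequality, the accumulated rounding error exceeds $r$ by then with
probability at most $dh^2J^2/r^2=o(1)$; in that case stop and use
\eqref{eq:crude}. Otherwise $U\le-1+\omega$ at the final node, by
\eqref{eq:stop}. Since $\E\gamma^\tau\ge1-J^2h/\dt\ge15/16$,
\[
U(0)\le\theta J^2-\tfrac{15}{16}+o(1)=-\tfrac78+o(1).
\]
At the negative minimum of $U$, the optimal control has $f^\alpha<0$ by
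\eqref{eq:step}. It is therefore $\alpha_2$, at a node in the support of
$\bar B$, and \eqref{eq:stop} gives $\min U\ge-1-\omega$. Hence
$\|U^0-U\|_\infty\le1+o(1)$, while $\|U^k-U\|_\infty\ge7/8-o(1)$ for $k<J$.
\end{proof}

\section{Degenerate equations and other discretisations}\label{sec:pde}

So far the network has lived in the hidden lattice of the scheme. For a
degenerate operator it can be placed in physical space, or in space-time. In
this section $\A$ may be infinite, and the source does not depend on the
control.

\begin{theorem}\label{thm:pde}
Consider either of the following problems, with $\A$ compact and with zero
boundary data and, in case b), zero initial data:
\begin{enumerate}[label=\alph*)]
\item $u-\inf_{\alpha\in\A}\alpha^TD^2u\,\alpha=f(x)$ in $(-1,1)^3$, where
$\{e_1,e_2,e_3\}\subseteq\A\subseteq\{|\alpha|=1\}$;
\item $u_t-\inf_{\alpha\in\A}\alpha^TD^2u\,\alpha=f(t,x)$ in
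$(0,1]\times(-1,1)^2$, where $\{0,e_1,e_2\}\subseteq\A\subseteq\{|\alpha|\le1\}$.
\end{enumerate}
In each case there is a polynomial-time computable $f\in C^\infty$ for which it
is $\EXP$-hard to evaluate the viscosity solution at a given dyadic point to
accuracy $2^{-m}$, with $m$ given in unary.
\end{theorem}

The proof uses a penalty for leaving $K$ and an extension of $w$ to $\R^3$.

\begin{proposition}\label{prop:extend}
There is a smooth $F_\nu:\R^3\to[0,1]$, supported in $(-2,R+2)^3$, zero on $K$
and computable in time polynomial in $n$ and the precision, with
$\|F_\nu\|_{C^j}\le C_jR^{6j}$. There is also $W\in C^3(\R^3)$, supported in
$[0,R]^3$ and equal to $w$ on $K$, such that
\[
|W|\le CR^3,\qquad D^2W\ge-C(R^{-3}+R^3F_\nu)I,\qquad
|\partial_3W|\le C(R^{-1}+R^3F_\nu).
\]
\end{proposition}

\begin{proof}
For each track $\Gamma$, let $B_\Gamma$ be a product of one-dimensional
cut-offs, equal to $1$ on $\Gamma$ and to $0$ at distance at least $R^{-6}$ from
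it. Let $F_\nu$ be $\prod_\Gamma(1-B_\Gamma)$ times a cut-off equal to $1$ on
$[0,R]^3$. By Proposition~\ref{prop:network}a), at most two tracks matter near
any point, and they can be found in polynomial time.

Let $\chi\ge0$ be smooth, equal to $1$ near $0$ and supported in
$(-\frac14,\frac14)$. Suppose $\Gamma$ is parallel to $e_k$ and has fixed
coordinates $c_i$, $i\ne k$. Extend the profile of $w$ on $\Gamma$ as in
Proposition~\ref{prop:network}d), and cut it off between distances $\frac14$
and $\frac12$ beyond the endpoints. Call the result $w_\Gamma$, and put
$W_\Gamma(y)=w_\Gamma(y_k)\prod_{i\ne k}\chi(y_i-c_i)$. With $y^*$ running over
the junctions, define
\begin{align*}
W(y)&=\sum_\Gamma W_\Gamma(y)+\sum_{y^*}
\Big(R^3\Psi(y-y^*)-w(y^*)\prod_{i=1}^3\chi(y_i-y_i^*)\Big),\\
\Psi(y)&=\sum_{k=1}^3\chi'(y_k)^2\Big(\sum_{i\ne k}y_i^2\Big)
\prod_{i\ne k}\chi(y_i).
\end{align*}
The supports have bounded overlap, so $\|W\|_{C^3}\le CR^3$.

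Take a point of $\Gamma$. If it is at distance at least $\frac14$ from every
junction, then $W=w_\Gamma(y_k)$ near it. Otherwise let $y^*$ be the nearby
junction, and let the other track $\Gamma'$ there be parallel to $e_{k'}$. Near
the point,
\[
W(y)=w_\Gamma(y_k)+\chi(y_k-y_k^*)\big(w_{\Gamma'}(y_{k'})-w(y^*)\big)
+R^3\chi'(y_k-y_k^*)^2\sum_{i\ne k}(y_i-y_i^*)^2.
\]
On $\Gamma$ this gives $W=w$. It also gives $|\partial_3W|\le C/R$, since only
the slope of a track $\mathsf Z_i$ can contribute. By convexity of the
profiles,
\[
\alpha^TD^2W\alpha\ge2\chi'w_{\Gamma'}'\alpha_k\alpha_{k'}
+2R^3\chi'^2\alpha_{k'}^2\ge-CR^{-3}|\alpha|^2\quad\text{on }\Gamma.
\]
By the $C^3$ bound these estimates persist, with larger constants, within
$R^{-6}$ of $K$. Elsewhere in $[0,R]^3$ we have $F_\nu=1$, and the $C^3$ bound
suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
We use the control representation \cite{FS}. Let
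$dX_s=\sqrt2\,\alpha_s\,d\mathsf B_s$, where $\mathsf B$ is a scalar Brownian
motion and $\alpha_s\in\A$ is progressively measurable. For bounded Lipschitz
$f$, the bounded viscosity solutions in the whole space are
\[
u(x)=\inf\E\int_0^\infty e^{-s}f(X_s)\,ds,\qquad
u(t,x)=\inf\E\int_0^tf(t-s,X_s)\,ds,
\]
with $X_0=x$. Our sources will be non-negative with spatial support in
$[0,\frac34]^d$. Diffusing parallel to a face shows that $u=0$ on
$\partial\Omega$. By comparison \cite{CIL}, $u$ is then the unique continuous
viscosity solution attaining the prescribed data.

Put $x_\nu=\nu4^{-n}(1,\dots,1)$. The cubes of half-width $4^{-n-2}$ about these
points have disjoint projections on each axis. In the $\nu$-th cube we rescale
space by $R^3$ and time by $R^6$; note that $(R+2)R^{-3}<4^{-n-2}$.

\emph{a)} Let $f(x)=\sum_\nu R^{-n}F_\nu\big(y^\circ+R^3(x-x_\nu)\big)$. The
terms have disjoint supports and $C^j$ norms at most $C_jR^{9j-n}\to0$, so $f$
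is smooth. It is polynomial-time computable because only $n\le m$ matters at
accuracy $2^{-m}$. Let $Y$ be the rescaled process, started at $y^\circ$.

If $\nu\in\Lang$, follow Proposition~\ref{prop:network}c) until a coordinate of
$Y$ reaches $-2$ or $R+2$. Then diffuse for ever along another axis. This
avoids all the other cubes, so $u(x_\nu)=0$.

If $\nu\notin\Lang$, take any control, and let $\tau$ be the exit time of $Y$
from the Euclidean ball of radius $2R$ about $y^\circ$. Then $\E\tau=2R^2$ and
$W(Y_\tau)=0$. It\^o's formula for $e^{-s/R^6}W(Y_s)$ and
Proposition~\ref{prop:extend} give
\[
\tfrac14\le W(y^\circ)\le CR^{-3}\,\E\tau
+CR^3\,\E\int_0^\tau e^{-s/R^6}F_\nu(Y_s)\,ds.
\]
For large $n$ the last expectation is at least $cR^{-3}$. Undoing the scaling,
$u(x_\nu)\ge cR^{-n-9}$.

\emph{b)} Time now plays the role of the third coordinate. Let $\zeta$ be a
smooth non-increasing staircase with $\zeta(0)=S$, which rests at each integer
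for time $R^3$ and then descends by one, along a fixed profile, in unit time.
It reaches $-2$ at time $\Theta=(S+2)(R^3+1)\le R^6$. Let
\[
f(t,x)=\sum_\nu R^{-n}
F_\nu\big((\xi_S,S)+R^3(x-x_\nu),\ \zeta(R^6(1-t))\big).
\]
The terms have $C^j$ norms at most $C_jR^{12j-n}$, so $f$ is again smooth and
polynomial-time computable. Let $Y$ be the rescaled planar process.

If $\nu\notin\Lang$, let $\tau$ be the minimum of $\Theta$ and the exit time from
the disc of radius $2R$ about the starting point. Then
$\E\int_0^\tau|\alpha_s|^2ds\le2R^2$ and $W(Y_\tau,\zeta(\tau))=0$. It\^o's
formula gives
\[
\tfrac14\le CR^{-1}+CR^{-1}\int_0^\Theta|\zeta'|\,ds
+CR^3\,\E\int_0^\tau F_\nu(Y_s,\zeta(s))\,ds.
\]
As $\int_0^\Theta|\zeta'|\,ds=S+2\le\sqrt R$, we get $u(1,x_\nu)\ge cR^{-n-9}$
for large $n$.

If $\nu\in\Lang$, follow Proposition~\ref{prop:network}c), traversing
$\mathsf X_i$ and $\mathsf Y_{ij}$ while $\zeta=i$. Then use $\alpha=0$ at
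$(\xi_j,j)$ until $\zeta=j$, which keeps $(Y,\zeta)$ on $\mathsf Z_j$. Stop for
ever if $Y$ leaves $(-2,R+2)^2$, or if a plateau of $\zeta$ ends while $Y$ is
still moving. A cost arises only in the last case. While $|\alpha|=1$, the
expected time to leave the square is at most $CR^2$ from any point. As in
\eqref{eq:tail}, each plateau therefore fails with probability at most
$Ce^{-cR}$, and $u(1,x_\nu)\le CSe^{-cR}$.

In both problems, accuracy $R^{-n-10}=2^{-\poly(n)}$ decides whether
$\nu\in\Lang$ for large $n$.
\end{proof}

\begin{corollary}
For the problems of Theorem~\ref{thm:pde}, no algorithm evaluates $u$ to
accuracy $\varepsilon$ in time polylogarithmic in $1/\varepsilon$. If
$\PSPACE\ne\EXP$, no discretisation on dyadic meshes that converges at an
algebraic rate in the maximum norm has a fast parallel solver. In case b) this
refers to the whole space-time system.
\end{corollary}

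\begin{proof}
The first claim follows from $\mathsf P\ne\EXP$. For the second, accuracy
$2^{-m}$ is reached on a mesh of width $2^{-O(m)}$, so
Proposition~\ref{prop:space} would put $\Lang$ in $\PSPACE$.
\end{proof}

\section{Conclusions}\label{sec:end}

Implicit time stepping removes the CFL condition of the LISL scheme as a
stability constraint, but the interior condition $\dt=O(\dx)$ returns as a
constraint on the solver. Within it, a Jacobi iteration converges at a
mesh-independent rate despite the boundary truncation. Once it is exceeded by
any power of $1/\dx$, and under condition (D), one step can encode an arbitrary
exponential-time computation. Unless $\PSPACE=\EXP$, no improvement of the
linear solver can then bring the outer iteration count down to a
polylogarithm for all data. For some uniformly parabolic equations a local
stencil avoids the difficulty. For the degenerate equations of
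Section~\ref{sec:pde} it is inherent in the viscosity solution.

These are worst-case results. The sources are specially constructed, and the
results are compatible with the good performance reported in \cite{RR} for
benchmark data. They bound the number of parallel rounds, and do not exclude a
sequential algorithm whose work is nearly linear in the number of nodes.
Whether such an algorithm exists, and whether Theorem~\ref{thm:main} holds with
two controls, are not settled here.

\end{document}
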